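# Time-constrained multi-agent task scheduling with coalitions: the price of rendezvous in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scheduling of cooperative tasks for $N$ identical agents in $\mathbb R^n$. Each of $M$ tasks has a location, a time window and a quorum, the number of agents that must be present at the same instant. Inputs are unbounded, obstacles and collisions are ignored, and the cost is the total distance travelled. For every fixed $n$, we give a deterministic polynomial-time algorithm that uses only the given agents and is within a factor $O(\min\{h,\log 4M\})$ of optimal. Here $h$ is the length of the longest chain of strictly nested windows. For deadlines, or for windows of equal length, the factor is a constant that depends only on $n$. The guarantee holds even against plans in which the members of a coalition may come at different times, and against this benchmark the factor is optimal up to a constant. With a doubled fleet, the result extends to the loss under single-peaked Quality-of-Service rewards. A distributed control law executes the plan for double-integrator agents that start at rest.

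## I. INTRODUCTION

Many robotic tasks need several agents acting together, as in "bring four agents to region A between times 6 and 8". Yu and Dimarogonas [1] proposed a two-layer architecture for sequences of cooperative tasks. A scheduler orders the tasks, trading Quality-of-Service (QoS) rewards against total distance, and a distributed controller meets the resulting time intervals. In [1] every task occupies the whole group, and the scheduler optimizes over all orders, with heuristics suggested for practical use. This leaves open whether cooperative tasks can be scheduled efficiently with a guarantee on the cost, especially when they need different numbers of agents and the group must split and re-form.

Tasks that need several robots at once are a basic class in multi-robot task allocation [2], and they appear in vehicle routing as synchronization constraints [3]. They are usually treated by integer programming or heuristic search [4], [5]. Guarantees on distance are known mainly for tasks that need one agent. With unbounded speed and arbitrary windows, the factor is $O(\log M)$ for a single agent [6], and $O(\log\log M)$ for a vehicle that returns to a depot after each trip [7]. For several agents it is polylogarithmic in the size and aspect ratio of the metric [8], and constant on stars [9]. For coalitions with a common start and a common window, one can round the quorums to powers of two and route one team for each size. This is the tree heuristic of [10], and it gives $O(\log N)$. We know of no better earlier bound in terms of $N$.

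The difficulty is simultaneity. Linear programming gives short routes that pass through every task often enough. But different routes visit their common tasks in different orders, so agents that wait for each other may deadlock. Imposing one universal order is no remedy, since even in the plane it lengthens some routes by an unbounded factor [11]. We show that agents can instead substitute for each other so that all meetings take place at a constant-factor cost.

The contributions are as follows, all for fixed dimension and unbounded inputs: i) a synchronization theorem for arbitrary families of closed walks; ii) a polynomial-time scheduler with factor $O(\min\{h,\log 4M\})$, independent of the number of agents and of the quorums; iii) a matching lower bound on the *price of rendezvous*, the ratio between the optimal costs with and without simultaneity.

Section II collects notation and two known tools, and Section III states the problem. Section IV gives the results, Section V an example and Section VI the conclusions. All proofs are in the Appendix.

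## II. PRELIMINARIES

### A. Notation

We write $\|x\|$ for the Euclidean norm and $|x|$ for the $\ell_1$ norm, so that $\|x\|\le|x|\le\sqrt n\|x\|$. The closed $\ell_1$ ball is $B(y,r)$, and $\operatorname{dist}$ is the $\ell_1$ distance between sets. The cardinality of $V$ is $\#V$, and logarithms are to base 2. All data are rational. Constants in $O(\cdot)$ depend only on $n$.

### B. Graph Theory

A feasible minimum-cost flow problem with nonnegative costs, integer supplies and integer bounds has an integer optimum, computable in polynomial time. We also use the following tree-packing theorem, due to Bang-Jensen, Frank and Jackson [12], in the algorithmic form of Post and Swamy [13].

**Lemma 1.** Consider a digraph with nonnegative rational arc weights and a root $o$. Suppose that at every other node the entering weight is at least the leaving weight. Let $\lambda(v)$ be the maximum flow from $o$ to $v$. For any rational $K>0$, one can compute in polynomial time weighted out-trees rooted at $o$, of total weight $K$, such that:

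- the trees containing an arc weigh at most as much as that arc;
- the trees containing a node $v$ weigh at least $\min\{K,\lambda(v)\}$.

## III. PROBLEM FORMULATION

### A. Agent dynamics

As in [1], the agents are double integrators in $\mathbb R^n$,
$$\dot x_i=v_i,\qquad \dot v_i=u_i,\qquad i=1,\dots,N. \tag{1}$$
They start at rest at arbitrary positions. Agent $i$ measures its state relative to its neighbors $\mathcal N_i$ in a connected undirected graph. At least one agent is *active*, which here means that it also measures its absolute state. The others are *passive*.

**Assumption 1.** The dimension $n$ is fixed, any agent can take part in any task, and there are no input bounds, obstacles or collision constraints.

### B. Task Specifications

Task $l\in\{1,\dots,M\}$ has:

- a target region $\mathbb X_l$, the Euclidean ball with center $c_l$ and radius $r_l>0$;
- a window $I_l=(a_l,b_l]$ with $0\le a_l<b_l$, for instance the interval of a required QoS level;
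- a quorum $q_l\in\{1,\dots,N\}$.

The task is completed if at least $q_l$ agents are in $\mathbb X_l$ at one instant of $I_l$. Regions may overlap. The tasks of [1] have $q_l=N$.

A window $(a',b']$ is *strictly nested* in $(a,b]$ if $a<a'$ and $b'<b$. The *depth* $h$ is the largest number of windows in a strictly nested chain. Deadlines $(0,b_l]$ have $h=1$, as do windows of equal length and windows that are pairwise equal or disjoint. Put
$$H=\min\{h,\log 4M\}.$$

### C. Cost of a plan

**Definition 1.** A *relaxed plan* gives each agent a sequence of visits to distinct tasks, at nondecreasing times. Each visit lies in the window of its task, and task $l$ is visited by at least $q_l$ agents. It is a *plan* if, in addition, all visits to task $l$ occur at one time $t_l$, and the times $t_l$ are distinct.

Following [1], the cost $C$ is the total Euclidean length of the polygonal paths that start at the points $x_i(0)$ and run through the visited centers. Let $C^*$ and $C_{\rm rel}$ be the least costs of a plan and of a relaxed plan. Clearly $C_{\rm rel}\le C^*$. For $n\ge2$, finding an optimal plan is NP-hard already when $N=1$ [14].

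**Problem 1.** Compute in polynomial time a plan for the given $N$ agents whose cost is provably close to $C^*$, and find distributed control laws that execute it.

## IV. SOLUTION

We first state the geometric result on which the solution rests. The path and controller layers follow.

### A. Synchronization of closed walks

A *lattice walk* is a finite sequence of points of $\mathbb Z^n$ with consecutive points at distance 1. For the moment, agents are treated as divisible mass. A *schedule* is a finite sequence of moves. Each move carries some mass from one point to another and costs that mass times the $\ell_1$ distance.

**Theorem 1.** Let $W_1,W_2,\dots$ be finitely many closed lattice walks. Walk $W_i$ has length $\ell_i$, and a mass $w_i>0$ sits at its first point, called its home. There is a schedule of cost $O(\sum_i w_i\ell_i)$ such that:

i) for every $z\in\mathbb Z^n$, at some moment the mass at $z$ is at least $\sum_{i:\,z\in W_i}w_i$;

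ii) all mass ends at home.

For fixed $n$, it can be computed in time polynomial in the input size, with the walks written out step by step.

**Remark 1.** The proof approximates the walks, at every scale, by nearly monotone paths that we call rails. This step is a discrete form of the corona decomposition of a rectifiable curve [15], [16]. Agents on rails of the same direction can advance abreast, so a single sweep brings them close to meetings of all sizes. A stopping rule for the whole family of walks decides where new sweeps start, and its total cost is linear in the total length.

### B. Path synthesis

The tasks are first grouped in time. Grouping windows by length is standard; see, e.g., [17].

**Lemma 2.** The tasks can be partitioned in polynomial time into *rounds* $e=1,\dots,E$ with instants $\tau_1\le\dots\le\tau_E$ as follows. Each $\tau_e$ is a window endpoint and lies in every window of round $e$. If $S_e$ is the union of these windows, then every time lies in at most $3H$ of the intervals $S_e$.

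Let $V$ be the set of initial positions and centers, and let $\mu_0(v)$ be the number of agents that start at $v$. For $\Delta\ge0$, consider the following linear program $\mathcal P(\Delta)$ in nonnegative variables $\mu_e,f_e,\kappa_e$:
$$\min\ \sum_e\Big(\sum_{(u,v)}|u-v|\,f_e(u,v)+\sum_{\{u,v\}}|u-v|\,\kappa_e(uv)\Big) \tag{2}$$
subject to, for every round $e$:

- $f_e$ has marginals $\mu_{e-1}$ and $\mu_e$;
- $\kappa_e(uv)=0$ whenever $|u-v|>\Delta$;
- for each task $l$ of the round, a flow of value $q_l$ can be sent to $c_l$ from supplies at most $\mu_e$, within the undirected capacities $\kappa_e$.

With separate flow variables for each task, this program has polynomial size.

**Algorithm 1.** For each $\Delta\in\{|u-v|:u,v\in V\}$ such that $\mathcal P(\Delta)$ is feasible, do the following, and return the cheapest plan found.

1. Solve $\mathcal P(\Delta)$.
2. In each round, turn $(\mu_e,\kappa_e)$ into closed walks by Lemma 1, place them on a fine grid and apply Theorem 1. Order the tasks of the round as their quorums are reached. Details are in the proof of Theorem 2.
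3. Concatenate these orders. Form an acyclic network with unit supply at each agent, arcs from agents to tasks and from earlier to later tasks priced by $\ell_1$ distance, and free arcs from all nodes to a sink. Find an integer minimum-cost flow that passes at least $q_l$ units through each task $l$.
4. Decompose the flow into $N$ paths. Give the tasks increasing times, those of round $e$ just before $\tau_e$.

Step 3 is the flow formulation used for the offline server problem [18].

**Theorem 2.** Under Assumption 1, Algorithm 1 runs in deterministic polynomial time and returns a plan for the given $N$ agents with
$$C=O(H)\,C_{\rm rel}\le O(H)\,C^*. \tag{3}$$
In particular, if no window is strictly nested in another, the factor depends only on $n$.

**Theorem 3.** For every integer $L\ge1$ there is an instance on a line with $N=2^L$, $M\le4N^3$ and $h\le L+1$ for which
$$C^*\ge\frac{L+2}{8}\,C_{\rm rel}.$$

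Thus, in every fixed dimension, the worst price of rendezvous is $\Theta(h)$ over instances of depth at most $h$, and $\Theta(\log M)$ over instances with at most $M$ tasks.

**Remark 2.** Theorem 3 concerns the benchmark $C_{\rm rel}$. It does not exclude a better factor against $C^*$ for deeply nested windows. The constant in our proof of (3) grows at least exponentially with $n$ and is large even for $n=2$.

The QoS levels can also be left to the scheduler, as in [1]. Suppose that the reward $R_l$ of task $l$ depends on which of finitely many consecutive intervals $(t,t']$ contains $t_l$. The task may also be rejected, for a reward no larger than any other. The rewards are *single-peaked* if they are first nondecreasing and then nonincreasing in $t_l$, as in the example of [1]. For $\alpha\in[0,1]$, maximizing the objective $\alpha\sum_lR_l-(1-\alpha)C$ of [1] is the same as minimizing the *loss*
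$$\alpha\sum_l(R_l^{\max}-R_l)+(1-\alpha)C, \tag{4}$$
where $R_l^{\max}$ is the largest reward of task $l$.

**Corollary 1.** Suppose that Assumption 1 holds and the rewards are single-peaked, with $K$ levels in total. Let $h$ be the depth of the family of their superlevel intervals. If every agent is duplicated at its initial position, one can compute in polynomial time a plan for the $2N$ agents whose loss is $O(\min\{h,\log 4K\})$ times the least loss of the original $N$ agents.

### C. Controller synthesis

The controller of [1] moves the group as a whole, so a plan in which it splits needs a different one. A standard high-gain design suffices.

Given a plan, let $\xi_i$ be a $C^2$ curve that starts at rest at $x_i(0)$, traverses the path of agent $i$ once, and is at rest at $c_l$ at each of its visit times $t_l$. It is constant after the last visit. Let $p_i=1$ for active agents and $p_i=0$ for passive ones, and set
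$$e_i=\sum_{j\in\mathcal N_i}\big(x_i-x_j-(\xi_i-\xi_j)\big)+p_i(x_i-\xi_i),$$
$$u_i=-\lambda(v_i+\lambda e_i)-\lambda\dot e_i. \tag{5}$$
A passive agent uses only relative measurements. Unlike in [1], it must be given the desired offsets $\xi_i-\xi_j$ in advance.

**Proposition 1.** For every plan and every $\epsilon>0$, if $\lambda$ is large enough, then under (1) and (5) every task $l$ is completed at $t_l$, and the total distance travelled is at most $C+\epsilon$.

**Remark 3.** Suppose that some control inputs, possibly centralized, complete all tasks with total distance $J$. Moving each of the required visits to the center of its region gives $C_{\rm rel}\le J+2\sum_lq_lr_l$. Hence the closed loop travels at most $O(H)(J+\sum_lq_lr_l)+\epsilon$.

## V. EXAMPLE

The following analytic example shows that fixed teams lose a factor of order $\log N$, even in the plane with a common start and a common window.

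Let $N=2^L$ and $s_k=(8L^2)^{-k}$. Label the agents by $\omega\in\{\pm1\}^L$, start them at the origin, and associate with agent $\omega$ the curve
$$y=\frac1L\sum_{j=1}^L\omega_j\operatorname{dist}(x,s_{j-1}\mathbb Z),\qquad0\le x<1 .$$
When $x\in s_k\mathbb Z$, the value of $y$ depends only on $\omega_1,\dots,\omega_k$. For $k=1,\dots,L$, put a task of quorum $2^{L-k}$ at each such point. All slopes are at most 1 in absolute value. Advancing all agents at the same horizontal speed therefore gives $C^*\le\sqrt2N$, and Algorithm 1 returns a plan of cost $O(N)$.

Now fix $k$. For each $j\le k$, the inequality $\operatorname{dist}(x,s_{j-1}\mathbb Z)\ge2Ls_j$ fails for at most a fraction $1/(2L)$ of the points $x\in s_k\mathbb Z\cap[0,1)$. So at least half of these points satisfy all $k$ inequalities. At such a point, two labels that first differ at $j\le k$ have heights at least $\frac2L(2Ls_j-s_j)\ge s_k$ apart.

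Hence at least $2^{k-1}/s_k$ tasks of quorum $2^{L-k}$ are pairwise at least $s_k$ apart, and a path through all of them has length at least $2^{k-2}$. If tasks of quorum $q$ are always given to the first $q$ agents in some fixed numbering, the cost is at least
$$\sum_{k=1}^L2^{L-k-1}\,2^{k-2}=\frac{N\log N}{8}.$$

## VI. CONCLUSIONS

For identical agents with unbounded inputs in fixed dimension, requiring coalitions to meet raises the travel cost by only a constant factor when no window is strictly nested in another. In the worst case the factor grows linearly with the depth, and plans within this bound can be computed in polynomial time and executed by distributed feedback. It remains open whether the constant can be made independent of the dimension, whether Corollary 1 holds without extra agents, and what can be achieved under input bounds.

## APPENDIX

Theorem 1 follows from three lemmas. Until the end of its proof, all lengths and diameters are in the $\ell_1$ norm, and $\Lambda=\sum_iw_i\ell_i$.

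A *rail* with sign $\sigma\in\{\pm1\}^n$ is a polygonal path each of whose edge vectors $v$ satisfies $\sigma^Tv\ge|v|/2$. Consequently, for two points $z,z'$ of a rail,
$$\text{the length of the rail between }z\text{ and }z'\text{ is at most }2|\sigma^T(z-z')|. \tag{6}$$

We repeatedly use the following packing fact.

**(P)** Let $U_j$ be sets and $0\le t_j\le t$. Suppose that each point lies in $O(1)$ of the closed $t_j$-neighborhoods of the $U_j$. Then, for a curve of length $\ell$, the sum of $t_j$ over the sets that it meets is $O(\ell+t)$.

Indeed, if the curve meets $U_j$, then either it has length at least $t_j$ inside the neighborhood, or it lies entirely in it. The second case occurs $O(1)$ times.

### Rails

**Lemma 3.** For a closed lattice walk of length $\ell$ and diameter $D\ge1$, one can compute rails $R$ with sizes $g(R)$, such that $R$ has length at most $2g(R)$ and $\sum_Rg(R)\le12\ell$. One can also assign rails $R(z,s)$ to points $z$ of the walk and scales $s\in\{1,2,4,\dots\}$. The assignment is defined for all $s\le2D$ and for no $s>4D$. Whenever $R=R(z,s)$ is defined:

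(a) $R$ passes within $5s$ of $z$, and $g(R)\ge s/8$;

(b) $R(z,s')=R$ for all scales $s'$ with $s\le s'\le4g(R)$;

(c) if $s\ge2$, then $R(z,s/2)$ is defined. For fixed $s$, each value of $R(z,s/2)$ occurs with at most two values of $R(z,s)$.

*Proof.* An *arc* is a subwalk, and its *chord* is the segment between its ends. Cut the walk into two arcs at a point farthest from home. Their chords have length at least $D/2$.

Split each arc with ends $a,b$ and $d=|a-b|\ge2$ at a lattice point $u$ of the arc that maximizes $r=\min\{|u-a|,|u-b|\}$, and recurse. Since steps have length 1, we have $r\ge\lfloor d/2\rfloor\ge d/3$. Every point of the arc is within $r$ of $a$ or $b$, so its diameter is at most $2r+d\le5r$. Both new chords thus have length in $[r,5r]$.

This gives a binary forest whose at most $\ell$ leaves have chord length 1. Every arc has diameter at most five times its chord length, and a child's chord is at least one third as long as its parent's.

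Call the two initial arcs *heads*. For a head with chord vector $v_0$, choose $\sigma$ with $\sigma^Tv_0=|v_0|$. Starting from this chord, repeatedly replace a chord by its two children, as long as both satisfy $\sigma^Tv\ge|v|/2$. The result is a rail, and we give it size $g=|v_0|$. Its length is at most $2g$. For each edge of this rail that is not a leaf, declare both children to be heads, and repeat. Every arc *belongs* to exactly one rail, the one in whose construction its chord appears.

Let $v$ be a non-leaf edge of a rail, with children $v',v''$ labelled so that $\sigma^Tv'<|v'|/2$. Then
$$|v'|+|v''|-\sigma^Tv\ge\frac{|v'|}2\ge\frac{|v'|+|v''|}{12}.$$
The size of a rail is the sum of $\sigma^Tv$ over its edges, and a leaf edge contributes at most 1. So the total size $G$ satisfies $G\le\ell+\frac{11}{12}G$, which gives $G\le12\ell$.

For each $z$, fix a root-to-leaf chain of arcs containing $z$. Let $A(z,s)$ be the last arc of the chain whose chord length is at least $s/4$, if there is one. Let $R(z,s)$ be the rail to which it belongs.

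The chord of $A(z,s)$ has length 1 or less than $3s/4$. Thus $z$ is within $5s$ of its ends, which lie on the rail. Also $s/4\le2g$. This proves (a).

Under the hypothesis of (b), $A(z,s')$ lies in the chain between the head of $R$ and $A(z,s)$, so it belongs to $R$.

For (c), let $R'=R(z,s/2)$. Either $A(z,s)$ belongs to $R'$, or it is the last proper ancestor of the head of $R'$ with chord length at least $s/4$. The latter arc does not depend on $z$. ∎

### Stations

Apply Lemma 3 to each walk of positive diameter, and give each rail the mass of its walk. Rails of different walks are regarded as distinct.

Translate the walks into a *root cube* $\{0,\dots,2^k-1\}^n$ whose side exceeds 1 and four times every diameter. A *cube* is a dyadic subcube $Q$ that some walk visits. Its side is $s(Q)\ge1$, its diameter is at most $ns(Q)$, and $y_Q$ is a fixed point in it. Define:

- $\mathcal R(Q)$, the set of all defined rails $R(z,s(Q))$ with $z\in Q$, over all walks;
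- $\Phi(Q)$, the total mass of $\mathcal R(Q)$;
- $\nu(Q)$, the total mass of the walks that visit $Q$ and have diameter greater than $s(Q)$.

Both $\Phi$ and $\nu$ vanish at the root. Let $Q^+$ denote the dyadic parent of $Q$. Lemma 3 gives
$$\nu(Q)\le\min\{\Phi(Q),\Phi(Q^+)\},\qquad \Phi(Q)\le2\sum_{Q':\,(Q')^+=Q}\Phi(Q'), \tag{7}$$
the first for $Q$ other than the root and the second for $s(Q)>1$.

**Lemma 4.** One can compute a tree of cubes, called *stations*, rooted at the root cube. The *substations* of each station of side greater than 1 are smaller disjoint subcubes that cover its visited points. Moreover:

i) the sums $\sum_{T:\,s(T)>1}\Phi(T)s(T)$ and $\sum_T\nu(T)s(T)$ over stations are $O(\Lambda)$;

ii) if $Q$ is a substation of $T$, the rails of $\mathcal R(T)$ that meet $B(y_Q,(6n+36)s(Q))$ have mass at least $\nu(Q)/2$.

*Proof.* Two cubes of the same side $s$ are *neighbors* if their distance is at most $9s$. A cube has at most $\beta=21^n$ neighbors, itself included. Put $A=2^{n+3}\beta$.

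For a station $T$ and a cube $Q\subset T$, let $\Phi_T(Q)$ be the mass of the rails of $\mathcal R(T)$ that pass within $(2n+18)s(Q)$ of $Q$.

Scan the proper subcubes of $T$ by decreasing side. A cube is *open* if it lies in no larger cube chosen in this scan. An open cube $Q$ is a *trigger* if $\Phi(Q)>2\Phi_T(Q)$. At each side length, choose every open cube $\tilde Q$ that has a neighboring trigger $Q$ with $\Phi(\tilde Q)\le A\Phi(Q)$. In particular, all triggers are chosen. At side 1, choose all open cubes. The chosen cubes are the substations of $T$.

*Proof of ii).* The parent $Q^+$ of a substation is either $T$ or an open cube that is not a trigger. In both cases $\Phi_T(Q^+)\ge\Phi(Q^+)/2\ge\nu(Q)/2$. The rails counted here pass within $(3n+18)s(Q^+)$ of $y_Q$.

*Proof of i).* Write $m(Q)=\Phi(Q)s(Q)$. The sum of $m$ over the substations of $T$ of side greater than 1 is at most $A\beta$ times its sum over the triggers of $T$. Call a trigger *safe* if all its open neighbors are chosen. We first reduce to safe triggers.

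Let $Q$ be an unsafe trigger of side $s$. Then $s>1$, and $Q$ has an open, unchosen neighbor $\tilde Q$ with $\Phi(\tilde Q)>A\Phi(Q)$. By (7), some dyadic child $Q'$ of $\tilde Q$ has
$$\Phi(Q')>2^{-n-1}A\Phi(Q)=4\beta\Phi(Q).$$
This child is open. A rail within $(n+9)s$ of $Q'$ is within $(n+9)s+ns+9s$ of $Q$, so $\Phi_T(Q')\le\Phi_T(Q)$. Hence $Q'$ is a trigger, and $m(Q')\ge2\beta m(Q)$. Each $Q'$ arises from at most $\beta$ cubes $Q$. Unsafe triggers therefore account for at most half of the sum of $m$ over the triggers of $T$.

Now let $Q$ be a safe trigger. By Lemma 3(a), the rails in $\mathcal R(Q)\cap\mathcal R(T)$ are counted in $\Phi_T(Q)$. So at least half of $\Phi(Q)$ comes from rails in $\mathcal R(Q)\setminus\mathcal R(T)$. Let $Q$ *charge* $s(Q)$ to each of these rails. By Lemma 3(a) and (b), a charged rail of size $g$ satisfies
$$s(Q)\le8g,\qquad s(T)>4g. \tag{8}$$
We show that its total charge is $O(g)$.

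First fix $T$. Every trigger of $T$ smaller than a safe trigger $Q$ is more than $9s(Q)$ away from $Q$, because its ancestor of side $s(Q)$ is open and unchosen. Thus the $6s(Q)$-neighborhoods of safe triggers $Q$ of different sides are disjoint. Those of equal side overlap $O(1)$ times. Apply (P) to the $5s(Q)$-neighborhoods with $t_j=s(Q)\le8g$. The triggers of $T$ charge the rail $O(g)$ in total.

Next, only $O(1)$ stations $T$ charge the rail. By (8), the dyadic cube $P\supseteq Q$ with side in $(4g,8g]$ satisfies $P\subseteq T$. It is within $40g$ of a rail of length at most $2g$, so there are $O(1)$ choices of $P$. Since $Q\subseteq P\subseteq T$ and $Q$ is a substation of $T$, the station $T$ is one of the two smallest stations containing $P$.

Summing the charges with the masses of the rails, and using $\sum g\le12\ell_i$ for each walk, gives the first bound in i). The second follows from (7) for stations of side greater than 1. For stations of side 1, it holds because a closed walk of positive diameter visits at most $\ell_i$ points. ∎

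### Sweeps

**Lemma 5.** Let a mass $m$ stand at $y_0$, and let rails of total mass $\Phi$ be given. Consider finitely many *calls* $(y_k,r_k,\nu_k)$ such that $\nu_k\le m$, $B(y_k,r_k)\subseteq B(y_0,\rho)$, and the rails meeting $B(y_k,r_k)$ have mass at least $\nu_k/2$. The mass $m$ can be moved so that it brings $\nu_k$ to each $y_k$, one call at a time, and returns to $y_0$, at cost
$$O\Big(\Phi\rho+\sum_k\nu_kr_k\Big).$$

*Proof.* We may assume $m>0$. Discard the rails that miss $B(y_0,\rho)$. Trim each other rail to the part between its first and last points in this ball. By (6), its length is then at most $4\rho$. Let $\Phi$ now denote the mass of the remaining rails.

*Case I: $m\ge2^{n+1}\Phi$.* Assign each call to a sign $\sigma$ such that the rails of that sign meeting its ball have mass at least $\nu_k/2^{n+1}$.

For each $\sigma$, put a load $2^{n+1}w$ at the start of every rail of sign $\sigma$ and mass $w$. Answer the calls assigned to $\sigma$ in order of increasing $\sigma^Ty_k$. Before call $k$, advance every load to the point $z'$ of its rail for which $\sigma^Tz'$ is closest to $\sigma^Ty_k$. Loads never move backwards.

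If a rail contains a point $z\in B(y_k,r_k)$, then $|\sigma^T(z'-z)|\le r_k$. By (6), its load is within $3r_k$ of $y_k$. So a mass $\nu_k$ can go to $y_k$ and back at cost at most $6\nu_kr_k$. Placing, advancing and collecting the loads costs $O(\Phi\rho)$.

*Case II: $\theta:=m/2^{n+1}<\Phi$.* Let $\delta(y)$ be the least $r$ such that the rails meeting $B(y,r)$ have mass at least $\theta$. This function is 1-Lipschitz, and $\delta(y_k)\le2\rho$.

We first build a tour for the whole mass, by the filtering used in facility location [19]. Scan the points $y_k$ by increasing $\delta$, and make $y_k$ a *hub* unless an earlier hub is within $4\delta(y_k)$. Then every $y_k$ has a hub within $4\delta(y_k)$, and the balls $B(u,2\delta(u))$ around hubs are disjoint.

Join each rail by shortest segments to $y_0$ and to every hub $u$ whose ball $B(u,\delta(u))$ it meets. By (P), the resulting connected set has length $O(\rho)$. Every hub lies in such sets of total mass at least $\theta$.

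Let $Y$ consist of $y_0$ and the hubs. For $t>0$, let $c(t)$ count the components of the graph that joins points of $Y$ at distance at most $2t$. For each component not containing $y_0$, sets of mass at least $\theta$ contain a point at distance exactly $t$ from that component. Such a point is at distance $t$ from $Y$, and it serves only one component. Since $\operatorname{dist}(\cdot,Y)$ is 1-Lipschitz, integration gives
$$\theta\int_0^\infty(c(t)-1)\,dt=O(\Phi\rho).$$
A minimum spanning tree of $Y$ has length $2\int_0^\infty(c(t)-1)\,dt$. Thus the whole mass $m$ can tour the hubs at cost $O(\Phi\rho)$.

A call with $\delta(y_k)\le8r_k$ is answered directly from its hub, at cost $O(\nu_kr_k)$.

Scan the other calls by decreasing $\delta(y_k)$. Assign call $k$ to an earlier *center* $u$ if $|y_k-u|\le\delta(u)/8$. Otherwise make $y_k$ a center and assign the call to it. The balls of the calls assigned to $u$ lie in $B(u,\delta(u)/4)$. The rails meeting this ball have mass $\Phi_u<\theta$. We can therefore send a mass $2^{n+1}\Phi_u<m$ from a hub to $u$, apply Case I there, and bring it back. Apart from the terms $\nu_kr_k$, this costs $O(\Phi_u\delta(u))$.

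If $z\in B(u,\delta(u)/2)$, then $2\delta(z)/3\le\delta(u)\le2\delta(z)$. All such centers $u$ lie within $\delta(z)$ of $z$ and are more than $\delta(z)/12$ apart, so there are $O(1)$ of them. Applying (P) to each rail gives $\sum_u\Phi_u\delta(u)=O(\Phi\rho)$. ∎

### Proofs of the main results

*Proof of Theorem 1.* A walk is a *resident* of a cube $T$ if it visits $T$ and has diameter at most $s(T)$. A resident of a subcube of $T$ is a resident of $T$.

We define recursively how to *process* a station $T$. Processing starts with the mass of all residents of $T$ at home, and with a mass $\nu(T)$ at $y_T$, none of which belongs to a resident of $T$. It moves only these masses, achieves i) for all points of $T$, and returns them to where they were. The starting condition holds at the root.

If $s(T)=1$, the residents come to $y_T$ and go back. The mass present is then at least that of all walks through $y_T$. A walk of diameter 1 visits only two points, so these moves cost $O(\Lambda)$ over all stations.

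Suppose $s(T)>1$. Let $Q^*$ be a substation with the largest $\nu$, and put $y^*=y_{Q^*}$. By Lemma 4(ii), $\nu(Q^*)\le2\Phi(T)$. Move the mass $\nu(T)$ to $y^*$ and call it the *pool*. Call a substation $Q$ *close* if $|y_Q-y^*|\le(3n+2)s(Q)$.

Treat the close substations in order of nonincreasing side. If the pool is smaller than $\nu(Q)$, first raise it to $\nu(Q)$ with mass from walks that visit $Q$ and have diameter in $(s(Q),s(T)]$. There is enough such mass. Indeed, all of it is at home or has already been added to the pool, and the other walks counted in $\nu(Q)$ have mass at most $\nu(T)$.

Every walk added so far has diameter greater than $s(Q)$. So the pool contains no mass of a resident of $Q$, and those residents are at home. Send $\nu(Q)$ from the pool to $y_Q$, process $Q$, and bring this mass back.

Since $Q^*$ is close, the pool now has mass at least $\nu(Q^*)$. It contains no mass of a resident of any remaining substation $\tilde Q$. To see this, suppose that a walk of diameter $D$, added for a close $Q$, is a resident of $\tilde Q$. Then $s(Q)<D\le s(\tilde Q)$, so $s(Q)\le s(\tilde Q)/2$ and
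$$|y_{\tilde Q}-y^*|\le ns(\tilde Q)+D+ns(Q)+(3n+2)s(Q)\le(3n+2)s(\tilde Q).$$
This would make $\tilde Q$ close.

Apply Lemma 5 to the pool and the rails $\mathcal R(T)$, with $\rho=O(s(T))$ and one call $(y_Q,(6n+36)s(Q),\nu(Q))$ for each remaining substation. Its hypotheses hold by Lemma 4(ii). Process each substation while its call is being answered. Finally, return the pool to where it came from.

The added mass is at most $\nu(Q^*)\le2\Phi(T)$, and it comes from distance $O(s(T))$. Excluding the recursion, the cost at $T$ is therefore
$$O\Big(\Phi(T)s(T)+\sum_{Q\text{ substation of }T}\nu(Q)s(Q)\Big).$$
By Lemma 4(i), the total is $O(\Lambda)$.

There are polynomially many arcs, rails and visited cubes. The construction uses only sorting, spanning trees and rational distance computations on them, so it takes polynomial time. ∎

*Proof of Lemma 2.* We give two partitions and use the better one.

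For the first, classify the windows by the length of the longest strictly nested chain ending in them. This gives $h$ classes, none containing a strictly nested pair. In each class, repeatedly let $\tau$ be the smallest remaining right endpoint, and remove the windows containing $\tau$ as one round.

Let $\tau'<\tau<\tau''$ be consecutive instants of a class. A window $(a,b]$ removed at $\tau$ has $\tau'\le a<\tau$. It has $b\le\tau''$, since otherwise the window defining $\tau''$ would be strictly nested in it. So the round lies in $(\tau',\tau'']$, where $\tau'=0$ for the first round and $\tau''=\infty$ for the last. Each time is covered by at most two rounds per class.

For the second partition, replace the at most $2M$ endpoints by their ranks. Class $k$ consists of the windows with $2^k\le b-a<2^{k+1}$. There are at most $\log4M$ classes. Assign a window of class $k$ to the first multiple $j$ of $2^k$ that exceeds $a$. It contains $j$ and lies in $(j-2^k,j+2^{k+1}]$. Each time is covered by at most three rounds per class. ∎

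*Proof of Theorem 2.* Take an optimal relaxed plan, and let $\Delta$ be the $\ell_1$ length of its longest leg. Then $\Delta\le\sqrt n\,C_{\rm rel}$. We bound the cost of the plan computed for this $\Delta$.

*The value of the program.* Say that an agent's position at time $t$ is the last center it has visited by then, or its initial position if there is none. Let $\mu_e$ count the positions at $\tau_e$, and let $f_e$ count the corresponding transitions. Let $\kappa_e(uv)$ count the legs between $u$ and $v$ that end with a visit during $S_e$.

Since $S_e$ is an interval containing $\tau_e$, an agent's own legs in $S_e$ connect its position at $\tau_e$ to every center that it visits during $S_e$. Thus this solution is feasible. Every leg is counted in at most $3H$ rounds. The optimal value $Z$ of $\mathcal P(\Delta)$ therefore satisfies
$$Z\le(1+3H)\sqrt n\,C_{\rm rel}.$$

*Closed walks.* Take an optimal solution and fix a round $e$. Add a root $o$ with an arc of weight $\mu_e(v)$ to each $v\in V$. Give both orientations of $uv$ the weight $\kappa_e(uv)$. Lemma 1 applies with $K=N$, and $\lambda(c_l)\ge q_l$ for each task of the round.

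Delete $o$ from the trees. Turn each resulting component into a closed walk by traversing its edges twice. Its home is the node that was attached to $o$, and its mass is the weight of its tree. Then:

- the walks with home $v$ have mass at most $\mu_e(v)$;
- the walks through $c_l$ have mass at least $q_l$;
- their mass-weighted length is at most $4\sum|u-v|\kappa_e(uv)$.

*Synchronization.* If $\Delta=0$, the walks are single points and any order of the round will do. Otherwise round all points down to the grid of mesh $\eta=\Delta/(MN\,\#V)$, and replace each edge by a shortest grid path. A walk has at most $2\#V$ edges, each of length at most $\Delta$, so it becomes a lattice walk with polynomially many steps.

Each edge grows by at most $n\eta$. Over the at most $M$ rounds, each of mass at most $N$, the weighted length grows by at most $2n\Delta$. Apply Theorem 1. The extra moves between true and rounded homes, and between true and rounded centers, cost at most $4nMN\eta\le4n\Delta$ in total.

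Alternating the transports $f_e$ with these schedules gives a schedule of cost $O(Z+\Delta)$. It starts from $\mu_0$ and brings mass $q_l$ to each $c_l$, in the order recorded in Step 2.

*Integrality.* Follow each portion of mass through the tasks that it attends. By the triangle inequality, this gives a feasible fractional flow of cost $O(Z+\Delta)$ in the network of Step 3. The integer optimum costs no more. As the network is acyclic, this optimum decomposes into $N$ paths, with at least $q_l$ distinct paths through task $l$.

Every window of round $e$ contains all times sufficiently close to $\tau_e$ from below. So Step 4 gives a plan, and its cost is $O(H)C_{\rm rel}$. All steps take polynomial time. ∎

*Proof of Theorem 3.* Start $N=2^L$ agents at 0. For each $z\in\{1,\dots,2N^2\}$, each $k\in\{0,\dots,L\}$ and each window $(j2^k,(j+1)2^k]\subseteq(0,N]$ with $j$ an integer, put a task of quorum $2^k$ at $z$. Then $M\le4N^3$ and $h\le L+1$.

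Let agent $i$ run through all the points during the slot $(i-1,i]$, visiting every task whose window contains that slot. This is a relaxed plan, so $C_{\rm rel}\le2N^3$.

Consider any plan. At most $N^2$ points are positions of agents at the instants $0,\dots,N-1$. Let $z$ be one of the at least $N^2$ other points, and let $X_i$ count the agents that visit $z$ in slot $i$. Each of them travels at least $1/2$ inside $(z-\frac12,z+\frac12)$ on legs ending in that slot.

Each window of length $2^k$ contains a slot with $X_i\ge2^k$, so there are at least $N/2^k$ such slots. Hence
$$\sum_iX_i\ge N+\sum_{k=1}^L2^{k-1}\frac N{2^k}=\frac{N(L+2)}2 .$$
Summing over $z$ gives $C^*\ge N^3(L+2)/4$. ∎

*Proof of Corollary 1.* We replace rewards by windows with penalties, as is done for delay costs in [9]. Let $\varrho_1>\dots>\varrho_J$ be the distinct rewards of a task, the last being that of rejection. For each $j<J$, create a copy of the task whose window is the set of times with reward at least $\varrho_j$. This set is an interval because the rewards are single-peaked. Give the copy the penalty $\pi=\varrho_j-\varrho_{j+1}$. Then $R_l^{\max}-R_l$ is the total penalty of the copies that are missed.

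Apply Lemma 2 to the at most $K$ copies. In $\mathcal P(\Delta)$, give each copy a variable $\zeta\in[0,1]$, require a flow of only $(1-\zeta)q_l$, and minimize $(1-\alpha)$ times (2) plus $\alpha\sum\pi\zeta$. As in the proof of Theorem 2, when $\Delta$ is the longest leg of a plan of least loss, the optimal value is $O(\min\{h,\log4K\})$ times that loss.

For each task keep only its smallest copy with $\zeta\le1/2$, and reject the task if there is none. The penalties of the missed copies sum to at most $2\sum\pi\zeta$. Doubling $\mu$, $f$ and $\kappa$ gives a feasible solution for the kept copies and the duplicated fleet. Steps 2–4 turn it into a plan whose cost is $O(1)$ times the sum of $\Delta$ and the travel term (2). Since $(1-\alpha)\Delta$ is $O(1)$ times the least loss, trying every $\Delta$ and returning the plan of least loss proves the claim. ∎

*Proof of Proposition 1.* By (5), the vector $v_i+\lambda e_i$ has derivative $-\lambda(v_i+\lambda e_i)$. It is zero initially, and hence always.

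Let $\mathcal L$ be the graph Laplacian and $\Gamma=(\mathcal L+\operatorname{diag}(p_i))\otimes I_n$. The graph is connected and some $p_i=1$, so $\Gamma$ is symmetric with least eigenvalue $\gamma>0$. The stacked error $\tilde x=x-\xi$ satisfies
$$\dot{\tilde x}=-\lambda\Gamma\tilde x-\dot\xi,\qquad\tilde x(0)=\dot{\tilde x}(0)=0.$$
Variation of constants, applied to this equation and to its derivative, gives
$$\sup_t\|\tilde x\|\le\frac{\sup_t\|\dot\xi\|}{\lambda\gamma},\qquad\int_0^\infty\|\dot{\tilde x}\|\,dt\le\frac1{\lambda\gamma}\int_0^\infty\|\ddot\xi\|\,dt .$$
For large $\lambda$, the first bound is below $\min_lr_l$, so all tasks are completed. The distance travelled is at most $C+\sqrt N\int_0^\infty\|\dot{\tilde x}\|\,dt$, which is at most $C+\epsilon$ for large $\lambda$. ∎

## REFERENCES

[1] P. Yu and D. V. Dimarogonas, "Time-constrained multi-agent task scheduling based on prescribed performance control", arXiv preprint, 2018.

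[2] B. P. Gerkey and M. J. Matarić, "A formal analysis and taxonomy of task allocation in multi-robot systems", *Int. J. Robot. Res.*, Vol. 23, 2004.

[3] M. Drexl, "Synchronization in vehicle routing: a survey of VRPs with multiple synchronization constraints", *Transportation Science*, Vol. 46, 2012.

[4] S. D. Ramchurn, M. Polukarov, A. Farinelli, C. Truong and N. R. Jennings, "Coalition formation with spatial and temporal constraints", *in Proc. AAMAS*, 2010.

[5] J. Liu, G. Neville, J. Park, S. Chernova and H. Ravichandar, "Learning and optimizing the efficacy of spatio-temporal task allocation under temporal and resource constraints", arXiv:2601.02505, 2026.

[6] J. Gao, S. Jia, J. S. B. Mitchell and L. Zhao, "Approximation algorithms for time-window TSP and prize collecting TSP problems", *in Proc. WAFR*, 2016.

[7] T. Bosman and N. Olver, "Improved approximation algorithms for inventory problems", arXiv:1912.00101, 2019.

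[8] A. Gupta, A. Kumar and D. Panigrahi, "A hitting set relaxation for k-server and an extension to time-windows", arXiv:2111.09255, 2021.

[9] A. Gupta, A. Kumar and D. Panigrahi, "Caching with time windows and delays", arXiv:2006.09665, 2020.

[10] M. X. Goemans and D. J. Bertsimas, "Survivable networks, linear programming relaxations and the parsimonious property", *Math. Program.*, Vol. 60, 1993.

[11] M. T. Hajiaghayi, R. Kleinberg and F. T. Leighton, "Improved lower and upper bounds for universal TSP in planar metrics", *in Proc. SODA*, 2006.

[12] J. Bang-Jensen, A. Frank and B. Jackson, "Preserving and increasing local edge-connectivity in mixed graphs", *SIAM J. Discrete Math.*, Vol. 8, 1995.

[13] I. Post and C. Swamy, "Linear programming-based approximation algorithms for multi-vehicle minimum latency problems", *in Proc. SODA*, 2015.

[14] C. H. Papadimitriou, "The Euclidean travelling salesman problem is NP-complete", *Theoret. Comput. Sci.*, Vol. 4, 1977.

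[15] P. W. Jones, "Rectifiable sets and the traveling salesman problem", *Invent. Math.*, Vol. 102, 1990.

[16] G. David and S. Semmes, *Analysis of and on Uniformly Rectifiable Sets*, American Mathematical Society, 1993.

[17] G. N. Frederickson and B. Wittman, "Approximation algorithms for the traveling repairman and speeding deliveryman problems", arXiv:0905.4444, 2009.

[18] M. Chrobak, H. Karloff, T. Payne and S. Vishwanathan, "New results on server problems", *SIAM J. Discrete Math.*, Vol. 4, 1991.

[19] D. B. Shmoys, É. Tardos and K. Aardal, "Approximation algorithms for facility location problems", *in Proc. STOC*, 1997.
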